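\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\thecorollary}{T1.\arabic{corollary}}
\newcommand{\Px}{\mathbb{P}_x}

\title{An Elementary Proof of the Information-Theoretic Causal Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{jung2026}: under arbitrary unmeasured confounding, the $f$-divergence of the observational outcome law $P$ from the interventional law $Q$ is at most $e f(1/e)+(1-e)f(0)$, where $e$ is the propensity score. The original proof computes a divergence on the space of the hidden confounder and transfers it to the outcome by the data processing inequality. Ours stays on the outcome space. Consistency gives $eP\le Q$, so the likelihood ratio lies in $[0,1/e]$, where $f$ lies below its chord. Integrating the chord gives the bound. Both steps are classical, and we prove them in full. The argument uses no data processing, no Jensen inequality, no adjustment formula and no independence assumption. It also yields the cases of equality and a converse.
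\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Partial identification asks what observational data can say about an intervention when a hidden variable $U$ affects both the treatment $A$ and the outcome $Y$. \citet{jung2026} give an answer in terms of divergences. Let $P_{a,x}$ and $Q_{a,x}$ be the laws of $Y$ in the covariate stratum $X=x$ when $A=a$ is observed and when it is imposed, respectively. Their main result (Thm.~1; we use the numbering of the arXiv version) bounds $D_f(P_{a,x}\|Q_{a,x})$ by an explicit function of the propensity score $e_a(x)$. Their proof has three ingredients:
\begin{enumerate}[label=\textbf{(Ing-\arabic*)},leftmargin=*]
\item \textbf{Latent representation:} Both outcome laws are written as images of laws of $(U,A)$ under one Markov kernel. For $Q_{a,x}$ this is the adjustment formula, which uses independence of the structural noises.
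\item \textbf{Auxiliary divergence:} A lemma evaluates the divergence of a conditioned measure from the unconditioned one.
\item \textbf{Data processing:} The inequality of \citet{csiszar1967}, quoted there without proof, carries this value from $(U,A)$ to $Y$.
\end{enumerate}
We show that all three can be dropped. Our contributions are as follows:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0pt]
\item We prove the full theorem from one inclusion of events and the definition of a convex function (Thm.~\ref{thm:main}).
\item We read off from this proof when the bound is attained (Cor.~\ref{cor:equality}).
\item We show that its first step, $e_a(x)P_{a,x}\le Q_{a,x}$, is equivalent to the whole family of divergence bounds (Prop.~\ref{prop:converse}).
\end{enumerate}
The proof of (i) is one paragraph long and does not depend on (ii) or (iii).

\subsection{Related Work}\label{subsec:related}

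We group earlier work by the step of the argument to which it relates.

\paragraph{Worst-case causal bounds.}
The observed outcomes fix a fraction $e_a(x)$ of the law of a potential outcome and leave the rest free. This is the basis of the bounds of \citet{manski1990}; see \citet{manski2003} for the version for whole distributions. Our first step is Manski's observation, and the equivalence of items 2 and 3 in Prop.~\ref{prop:converse} is his description of the identification region.

\paragraph{Divergences under a bounded likelihood ratio.}
Our second step bounds the mean of a convex function by the mean of its chord. This device is known as the Edmundson--Madansky or Lah--Ribari\v{c} inequality \citep{madansky1959,lah1973}. Bounds on $f$-divergences under likelihood-ratio constraints were given by Dragomir for finite alphabets \citep[see][Thm.~2.2]{taneja2005}. The closest work to ours is \citet[Lemma~4 and Cor.~2]{binette2019}, who uses the chord argument and obtains the optimal bound
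\[
D_f(P\|Q)\le\frac{(M-1)f(m)+(1-m)f(M)}{M-m}
\qquad\text{when } m\le \frac{dP}{dQ}\le M .
\]
At $m=0$ and $M=1/e_a(x)$, the right side is the bound of Jung and Kang. Binette's note does not treat causal models.

\paragraph{Divergences in sensitivity analysis.}
\citet{jin2022} assume an averaged bound on confounding and move it to the outcome laws by data processing (their Lemma~1), as in (Ing-3). In their Remark~1, convexity turns an assumed pointwise bound on an odds ratio into an averaged one. In our setting the pointwise bound on the likelihood ratio holds automatically.

\paragraph{Our novelty.}
The theorem belongs to Jung and Kang, and neither of our two steps is new. What we add is the observation that these steps suffice. The only earlier proof of the theorem known to us is the original one. That proof could be trimmed by using the potential outcome in place of $U$, but it would still need (Ing-2) and (Ing-3). The usual proof of (Ing-3) identifies a likelihood ratio as a conditional expectation and then applies the conditional Jensen inequality. We use convexity only for an average of the two points $0$ and $1/e_a(x)$.

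\section{Problem Setup \& Preliminaries}\label{sec:setup}

Let $A\in\{0,1\}$, $X\in\mathcal X\subseteq\mathbb R^{d_x}$ and $Y\in\mathcal Y\subseteq\mathbb R^{d_y}$. As in \citet{jung2026}, these variables come from a structural causal model \citep[SCM;][]{pearl2000}
\begin{equation}\label{eq:scm}
U=g_U(\epsilon_U),\quad X=g_X(U,\epsilon_X),\quad A=g_A(X,U,\epsilon_A),\quad Y=g_Y(X,A,U,\epsilon_Y),
\end{equation}
with $U$ unobserved. The noises are independent in their model, although we will not use this. The intervention $\mathrm{do}(A=a)$ leaves $X$ unchanged and produces the outcome $Y_a\triangleq g_Y(X,a,U,\epsilon_Y)$. Thus $Y=Y_A$, a property called \emph{consistency}.

Fix a regular conditional law $\Px$ of the Euclidean vector $(A,Y_0,Y_1)$ given $X=x$, and regard $Y=Y_A$ as a function of that vector. The three objects of interest are:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \textbf{Propensity score:} $e_a(x)\triangleq\Px(A=a)$.
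\item \textbf{Observational law:} $P_{a,x}\triangleq\Px(Y\in\cdot\mid A=a)$, when $e_a(x)>0$.
\item \textbf{Interventional law:} $Q_{a,x}\triangleq\Px(Y_a\in\cdot)$, that is, the law of $Y$ given $\mathrm{do}(A=a)$ and $X=x$.
\end{itemize}
Taking all three from the same $\Px$ gives meaning to statements about every $x$. Jung and Kang do likewise by building them from one conditional law of $(U,A)$. Versions chosen separately agree with ours for almost every $x$.

\paragraph{f-Divergence.}
We call $f:[0,\infty)\to\mathbb R$ a \emph{generator} if it is convex and $f(1)=0$. In particular $f(0)$ is finite, as Jung and Kang also require.

\begin{definition}[\textbf{f-Divergence}; \citealp{ali1966,csiszar1967}]
For a generator $f$ and probability measures $P\ll Q$, set
\[
D_f(P\|Q)\triangleq\int f\Big(\frac{dP}{dQ}\Big)\,dQ .
\]
\end{definition}
The integral exists in $(-\infty,\infty]$, because $f$ is Borel and lies above a supporting line at $1$.

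\paragraph{Problem Statement.}
We want to bound $D_f(P_{a,x}\|Q_{a,x})$ in terms of $e_a(x)$, for every generator and every model~\eqref{eq:scm}. We assume only that $e_a(x)>0$. Uniform overlap and mutual absolute continuity, which are standing assumptions in \citet{jung2026}, are not needed.

\section{Divergence Bounds from Consistency and Convexity}\label{sec:main}

We now state the theorem. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[\textbf{f-Divergence Bound}; \citealp{jung2026}]\label{thm:main}
Let $f$ be a generator and let $e_a(x)>0$. Then $P_{a,x}\ll Q_{a,x}$ and
\[
D_f(P_{a,x}\|Q_{a,x})\le B_f(e_a(x)),
\qquad\text{where}\quad
B_f(e)\triangleq e\,f\Big(\frac1e\Big)+(1-e)f(0).
\]
\end{theorem}

The proof explains the form of $B_f(e)$. The likelihood ratio takes values in $[0,1/e]$ and has mean $1$, and $B_f(e)$ is the height at $1$ of the chord of $f$ over that interval. For example, $f(t)=t\log t$ gives the Kullback--Leibler bound $-\log e$, and $f(t)=\frac12|t-1|$ gives the total variation bound $1-e$.

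The only loss in the proof is the gap between $f$ and its chord. This determines when equality holds:

\begin{corollary}[\textbf{Equality}]\label{cor:equality}
Suppose that $0<e_a(x)<1$ and that $f$ is not affine on $[0,1/e_a(x)]$. Let $R_{a,x}\triangleq\Px(Y_a\in\cdot\mid A\ne a)$. Equality holds in Thm.~\ref{thm:main} if and only if $P_{a,x}$ and $R_{a,x}$ are mutually singular. In particular, the inequality is strict if $Q_{a,x}\ll P_{a,x}$.
\end{corollary}

\subsection{A Converse}

Our proof keeps a single consequence of the causal model, namely $eP\le Q$. The next result shows that nothing is lost by doing so.

\begin{proposition}[\textbf{Divergence Bounds and Domination}]\label{prop:converse}
Let $a\in\{0,1\}$ and $e\in(0,1)$, and let $P\ll Q$ be probability measures on $\mathcal Y$. The following are equivalent:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item $D_f(P\|Q)\le B_f(e)$ for every generator $f$.
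\item $eP(S)\le Q(S)$ for every measurable $S\subseteq\mathcal Y$.
\item Some model~\eqref{eq:scm} with constant $X=x$ has $e_a(x)=e$, $P_{a,x}=P$ and $Q_{a,x}=Q$.
\end{enumerate}
\end{proposition}

Thus each ball $\{Q:P\ll Q,\ D_f(P\|Q)\le B_f(e)\}$ contains Manski's identification region, and the intersection of these balls over all generators equals it.

This limits what Thm.~\ref{thm:main} can say about unbounded outcomes. Suppose $\varphi$ is $P$-integrable and $P(\varphi>M)>0$ for all $M$. The law $Q_M\triangleq eP+(1-e)P(\cdot\mid\varphi>M)$ has the same null sets as $P$ and satisfies item 2, so it lies in every ball. But $\mathbb E_{Q_M}[\varphi]\ge e\,\mathbb E_P[\varphi]+(1-e)M$, which tends to infinity with $M$. The divergence bounds alone therefore give no finite upper bound on the interventional mean of such a $\varphi$.

\section{Conclusion}

The divergence bound of Jung and Kang follows from Manski's inequality $eP\le Q$ and the chord of a convex function. The hidden confounder plays no part in the proof, and data processing is not needed. The same argument shows when the bound is attained, and the bounds for all generators together carry exactly the information in Manski's inequality. The duality and estimation results of \citet{jung2026} are separate from this theorem, and we have not treated them.

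\appendix
\section{Proofs}\label{app:proofs}

\subsection*{Proof of Thm.~\ref{thm:main}}

Write $e,P,Q$ for $e_a(x),P_{a,x},Q_{a,x}$. Since $Y=Y_a$ on $\{A=a\}$, every measurable $S\subseteq\mathcal Y$ satisfies
\begin{equation}\label{eq:dom}
eP(S)=\Px(Y_a\in S,\ A=a)\le \Px(Y_a\in S)=Q(S).
\end{equation}
Hence $P\ll Q$, and $w\triangleq e\,dP/dQ$ lies in $[0,1]$ $Q$-almost surely (take $S=\{w>1\}$). The point $w/e$ is the average of $1/e$ and $0$ with weights $w$ and $1-w$. By convexity of $f$, and because $\int w\,dQ=e$,
\begin{equation}\label{eq:chord}
D_f(P\|Q)=\int f\Big(\frac we\Big)\,dQ
\le\int\Big[w\,f\Big(\frac1e\Big)+(1-w)f(0)\Big]\,dQ
=e\,f\Big(\frac1e\Big)+(1-e)f(0).
\end{equation}
\hfill$\blacksquare$

\subsection*{Proof of Cor.~\ref{cor:equality}}

Keep the notation above and write $R=R_{a,x}$. By~\eqref{eq:chord},
\[
B_f(e)-D_f(P\|Q)=\int\gamma(w)\,dQ,
\qquad
\gamma(t)\triangleq t f(1/e)+(1-t)f(0)-f(t/e).
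\]
On $[0,1]$ the function $\gamma$ is concave and nonnegative, and $\gamma(0)=\gamma(1)=0$. Since $f$ is not affine on $[0,1/e]$, we have $\gamma(t_0)>0$ for some $t_0\in(0,1)$. Concavity then gives
\[
\gamma(t)\ge\gamma(t_0)\min\Big\{\frac{t}{t_0},\frac{1-t}{1-t_0}\Big\}>0
\qquad\text{for all } t\in(0,1).
\]
So equality holds exactly when $w\in\{0,1\}$ $Q$-almost surely.

Splitting on $\{A=a\}$ gives $Q=eP+(1-e)R$. Thus $eP$ and $(1-e)R$ have $Q$-densities $w$ and $1-w$. They are mutually singular exactly when $w(1-w)=0$ $Q$-almost surely, which is the same condition. Finally, if $Q\ll P$ then $R\ll P$, so the probability measures $P$ and $R$ are not mutually singular. \hfill$\blacksquare$

\subsection*{Proof of Prop.~\ref{prop:converse}}

$(1)\Rightarrow(2)$. The function $f(t)=\max\{et-1,0\}$ is a nonnegative generator with $B_f(e)=0$. Item 1 forces $f(dP/dQ)=0$, that is, $e\,dP/dQ\le1$, $Q$-almost surely. Integrating over $S$ gives item 2.

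\smallskip\noindent
$(2)\Rightarrow(3)$. By item 2, $R\triangleq(Q-eP)/(1-e)$ is a probability measure. Let $U=(T,Z)$, where $T\in\{0,1\}$ equals $a$ with probability $e$, and $Z$ has law $P$ given $T=a$ and law $R$ given $T\ne a$. Take $X=x$, $A=T$ and $Y=Z$ as the structural equations. Then $e_a(x)=e$ and $P_{a,x}=P$. Also $Y_a=Z$, so $Q_{a,x}=eP+(1-e)R=Q$.

\smallskip\noindent
$(3)\Rightarrow(1)$. This is Thm.~\ref{thm:main}. \hfill$\blacksquare$

\end{document}
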